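\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}

\title{The Price of the Conditional Oracle in Inverse Problems with a Noisy Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the singular values of an inverse problem are observed with two-sided sub-Gaussian errors, Rochet showed that thresholding mimics a conditional oracle within a factor $\log n$. We determine the best possible factor, up to absolute constants, for every distribution of these errors. The errors are i.i.d., the singular vectors are known, the $n$ singular values lie in $(0,1]$, the signal lies in the unit ball, the data noise is Gaussian with variance $1/n$, and $1/n$ is added to the risk of the oracle. Under a bound on the standardized moment of order $p>2$, the worst-case factor has order $\log n+n^{(4-p)/(4+p)}$. For symmetric unimodal errors, it has order $\log n+n^{(3-p)/(3+p)}$. Thus Rochet's inequality extends to four moments, and below four it can fail for all estimators. If the spectrum is ordered and the errors have, for instance, median zero, one estimator attains the larger of $\log n$ and the optimal factor without knowing their distribution. Without the ordering, even an unknown Gaussian variance costs a power of $n$.
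\end{abstract}

\noindent\textbf{Keywords}: Inverse problems; noisy operator; oracle inequalities; lower bounds; heavy tails\\
\noindent\textbf{Subject Class. MSC-2020}: 62G05, 62C20

\section{Introduction}

Suppose that a signal $x$ is to be recovered from a noisy image under a linear operator, and that the operator has itself been measured with error. When the singular vectors are known, the data reduce to two sequences,
$$ y_i=b_ix_i+\varepsilon_i,\qquad \hat b_i=b_i+\xi_i,\qquad i=1,\dots,n, $$
where the $b_i$'s are the singular values. The ratio $y_i/\hat b_i$ is unstable when its denominator is small, so one has to decide which of these ratios to keep.

The usual remedy discards the indices for which $\hat b_i$ falls below a threshold. It was used by Neumann \cite{Neu} in deconvolution and by Cavalier and Hengartner \cite{CH} in the sequence model. For Gaussian errors, Johannes and Schwarz \cite{JS} obtain minimax rates in terms of both noise levels. Operators that are not diagonal are studied in \cite{EK}, \cite{HR} and \cite{DHPV}. Unknown and non-Gaussian distributions are considered in \cite{HJP} and \cite{Jahn}, for the noise in the data rather than in the operator.

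Rochet \cite{Roc} introduced a demanding benchmark for this problem. His \textit{conditional oracle} knows $x$ and the realized errors $\xi_i$, and selects the set of ratios with the smallest risk given $\xi$. He proved that thresholding both $y_i$ and $\hat b_i$ achieves the expected risk of this oracle within a factor $\log n$, whatever the variance of the $\xi_i$'s. His result assumes that these errors are sub-Gaussian and put mass on both sides of zero. A logarithm is familiar from the work of Donoho and Johnstone \cite{DJ} on direct observations. However, the conditional oracle also knows which measurements of the operator went wrong, and we are not aware of any published lower bound on the value of that knowledge.

In this paper, we call \textit{price} the smallest factor achievable by any estimator in such an inequality. For Gaussian data noise, with signal and operator bounded by one, we give a formula for the price that is correct up to absolute constants for every $n$ and every distribution of the i.i.d.\ errors $\xi_i$. No moment, symmetry or regularity condition is needed. The formula yields the following worst-case orders, where the worst case is taken over the noise level as well.
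\begin{center}\small
\begin{tabular}{l|c|c}
Assumption on the errors & any shape & symmetric unimodal\\ \hline
none, or only finite variance & $n^{1/2}$ & $n^{1/3}$\\
finite variance, two-sided as in \cite{Roc} & $n^{1/3}$ & $n^{1/5}$\\
bounded standardized moment, $p>2$ & $\log n+n^{\frac{4-p}{4+p}}$ & $\log n+n^{\frac{3-p}{3+p}}$
\end{tabular}
\end{center}
In particular, both assumptions of \cite{Roc} on the operator noise can be replaced by a bound on the kurtosis, and no moment of lower order is enough.

The threshold that attains the price depends on the distribution of the errors. We show that it can be learned from the $\hat b_i$'s when the singular values are ordered and the errors satisfy a weak centering condition. The resulting factor is of the order of the larger of $\log n$ and the price. We also prove that the ordering cannot be dropped from this result.

Section \ref{s2} defines the price. Section \ref{s3} presents the estimator, the formula and its consequences. Section \ref{s4} deals with an unknown distribution. All proofs are in the Appendix.

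\section{Problem setting}\label{s2}

Let $n\geq3$ and let $Q$ be any probability distribution on $\mathbb R$. We observe
\begin{equation}\label{model}
y_i=b_ix_i+\varepsilon_i,\qquad \hat b_i=b_i+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $\varepsilon_i\sim\mathcal N(0,1/n)$, $\xi_i\sim Q$, and all these variables are independent. From now on, $\xi$ denotes a generic variable with distribution $Q$. The unknown parameter belongs to
$$ \Theta_n=\{(b,x):\ 1\geq b_1\geq\dots\geq b_n>0,\ \Vert x\Vert\leq1\}, $$
where $\Vert\cdot\Vert$ is the Euclidean norm. This is the model of Section 4 in \cite{Roc}, with $\sigma=1$, Gaussian data noise, positive singular values, and unit bounds on the signal and the operator. Our lower bounds apply a fortiori to any larger model.\\

For $m\subset\{1,\dots,n\}$, let $\hat x_m$ have coordinates $y_i/\hat b_i$ for $i\in m$ and $0$ elsewhere. Given $\xi_1,\dots,\xi_n$, keeping the index $i$ costs $(n^{-1}+\xi_i^2x_i^2)/\hat b_i^2$ in expected squared error, while discarding it costs $x_i^2$. The conditional oracle takes the cheaper option for each $i$. With the convention $1/0=\infty$, its risk is
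$$ R_Q(b,x)=\sum_{i=1}^n\E\min\Big\{x_i^2,\ \frac{n^{-1}+\xi_i^2x_i^2}{\hat b_i^2}\Big\}. $$
We define the \textit{factor} of an estimator $\hat x$, and the \textit{price} of the oracle, by
$$ \Lambda_n(\hat x,Q)=\sup_{(b,x)\in\Theta_n}\frac{\E\Vert\hat x-x\Vert^2}{R_Q(b,x)+1/n},\qquad \Lambda_n(Q)=\inf_{\hat x}\Lambda_n(\hat x,Q). $$
The infimum runs over all measurable functions of the observations, and these functions may depend on $Q$.\\

For a centered distribution with variance $s^2>0$, the conditions used in \cite{Roc} read as follows, with positive constants $K',\beta',\alpha,C'$.\\

A2. $\Pp(\xi^2>vs^2)\leq K'e^{-v/\beta'}$ for all $v>0$.\\

A3. $\min\{\Pp(\xi<-\alpha s),\Pp(\xi>\alpha s)\}\geq C'$.\\

\noindent Under A2 and A3, Corollary 4.2 in \cite{Roc} gives $\Lambda_n(Q)=O(\log n)$, uniformly in $s$.

\section{The price of the conditional oracle}\label{s3}

\subsection{Threshold estimator}

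Set $\tau=4\sqrt{(\log n)/n}$. For $T>0$, we denote by $\hat x^T$ the estimator $\hat x_m$ associated with the set
$$ m=\big\{i:\ |y_i|>\tau,\ \ \hat b_i>\max(T,|y_i|/4)\big\}. $$
This is a variant of the double threshold of \cite{Roc}. The level $T$ is no longer tied to the standard deviation of $\xi$, and ratios too large to be a coordinate of $x$ are rejected.\\

The choice of $T$ involves two features of $Q$, defined for $t,a>0$ by
$$ r(t)=\E\min(1,\xi^2/t^2),\qquad q(t,a)=\Pp(t<a+\xi\leq2t). $$
The first is the relative error with which a singular value of size $t$ is measured. The second is the probability that a singular value $a$ is misread as being of size $t$. Put
$$ U(t)=\frac{t^2}{t^2r(t)+1/n},\qquad V(t,a)=\frac{a^2\,q(t,a)}{t^2r(a)+1/n}. $$

To interpret these functions, suppose that $y_i$ and $\hat b_i$ are both of size $t$. The measurement may be correct, in which case $x_i$ is of order one, and discarding the index costs about $U(t)$ times the risk of the oracle. It may also be that $b_i=a$ is much larger than $t$ and that $x_i$ is of order $t/a$. Keeping the index then produces an error of order one with probability $q(t,a)$, which is about $V(t,a)$ times the risk of the oracle. The oracle can tell the two situations apart, but the statistician cannot. This leads us to define
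$$ \Gamma_n(Q)=\sup_{0<4t\leq a\leq1}\min\{U(t),V(t,a)\}. $$
The function $U$ is continuous and increasing, with $U(0+)=0$. We may therefore set
\begin{equation}\label{TQ}
\lambda(Q)=\log n+\Gamma_n(Q),\qquad T(Q)=\max\{t\in(0,1]:\ U(t)\leq\lambda(Q)\}.
\end{equation}

\subsection{Matching upper and lower bounds}

Our main result states that this dilemma and the logarithm of \cite{DJ} account for the whole price.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that, for all $n\geq3$ and every distribution $Q$,
$$ c\ \leq\ \frac{\Lambda_n(Q)}{\min\{\log n,\,1/r(1)\}+\Gamma_n(Q)}\ \leq\ C. $$
The upper bound is achieved by $\hat x^{T(Q)}$ if $r(1)\log n<1$, and by the zero estimator otherwise.
\end{theorem}

Remark 1. The distribution $Q$ may be discrete, biased or without moments, and it may depend on $n$. One could hope to exploit atoms or gaps of $Q$ to correct the measurements. The theorem shows that this improves the factor by at most a constant. The same goes for the ordering of the $b_i$'s, which the lower bound respects and the upper bound does not use.\\

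We now evaluate the formula under tail conditions. Fix $p\geq2$.\\

B1. $s^2=\E\xi^2\in(0,\infty)$ and $\Pp(|\xi|\geq vs)\leq Kv^{-p}$ for all $v>0$. If $p=2$, the condition A3 also holds.\\

\noindent For $p>2$, B1 follows from the moment bound $\E|\xi|^p\leq Ks^p$. We call $Q$ \textit{symmetric unimodal} if, apart from a possible atom at $0$, it has an even density that is non-increasing on $(0,\infty)$.

\begin{corollary}\label{cor}
Let $k=4$ for the class of all distributions, and $k=3$ for the class of symmetric unimodal distributions. The following holds in each class.
\begin{itemize}
\item[(i)] Under \emph{B1},
$$ \Lambda_n(Q)\leq C\big(\log n+n^{(k-p)/(k+p)}\big). $$
If $p\geq k$, then $\Lambda_n(Q)$ is of exact order $\min\{\log n,1+s^{-2}\}$. The constants depend only on $p$ and on the constants in \emph{B1}, and not on $s$.
\item[(ii)] Without \emph{B1}, $\Lambda_n(Q)\leq Cn^{1/2}$ if $k=4$ and $\Lambda_n(Q)\leq Cn^{1/3}$ if $k=3$, with $C$ absolute.
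\item[(iii)] Each of these upper bounds is attained, up to a constant factor, by a sequence $(Q_n)$ of symmetric distributions with finite variance in the class. For the bound in (i), the $Q_n$'s satisfy $\E|\xi|^p\leq Ks^p$ and \emph{A3} with constants independent of $n$.
\end{itemize}
\end{corollary}

Remark 2. The corollary describes how far the assumptions of \cite{Roc} can be relaxed. The factor $\log n$ cannot be improved once $s^2\leq1/\log n$, even for Gaussian errors. It remains achievable with four moments instead of A2, and not with fewer. The condition A3 is superfluous for $p>2$, while for $p=2$ it reduces the worst-case price from $n^{1/2}$ to $n^{1/3}$.\\

Remark 3. The unimodal examples are mixtures of two centered Gaussian distributions. For $2<p<3$, the order $n^{(3-p)/(3+p)}$ is also attained by a Student distribution with $p$ degrees of freedom and scale $n^{-3/(6+2p)}$. Thus a polynomial price occurs for a fixed, standard shape of the errors.

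\section{Regularization with unknown noise distribution}\label{s4}

The estimator in \cite{Roc} requires the value of $\alpha s$, and ours requires $T(Q)$. We now remove this requirement, using the ordering of the spectrum and the following condition.\\

B2. $\min\{\Pp(\xi\leq0),\Pp(\xi\geq0)\}\geq\kappa$ for some $\kappa>0$.\\

\noindent This is weaker than A3, and it holds with $\kappa=1/2$ if $0$ is a median of $Q$. It also covers an operator observed without error.\\

Let $L=\lceil5\log n\rceil$ and $J=\lfloor n/(2L)\rfloor$. Split the first $2JL$ indices into consecutive blocks $I_1,I_1',\dots,I_J,I_J'$ of length $L$. Let $M_j$ be the lower median of $(\hat b_i)_{i\in I_j}$, and form the residuals
$$ \hat\xi_i=\hat b_i-M_j,\qquad i\in I_j',\quad j=1,\dots,J. $$
Let $\hat Q$ be their empirical distribution, and set $\hat T=2T(\hat Q)$, with $T(\cdot)$ as in \eqref{TQ}. If $J=0$, set $\hat T=1$. The estimator $\hat x^{\hat T}$ depends on neither $Q$ nor $\kappa$.

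\begin{theorem}\label{adapt}
For all $n\geq3$ and every $Q$ satisfying \emph{B2},
$$ \Lambda_n(\hat x^{\hat T},Q)\leq C_\kappa\max\{\log n,\Lambda_n(Q)\}, $$
where $C_\kappa$ depends only on $\kappa$.
\end{theorem}

The price is driven by rare errors, so it may seem surprising that a single spectrum suffices to learn the threshold. The reason is that $V(t,a)\geq\log n$ forces $q(t,a)\geq(\log n)/n$. Errors frequent enough to matter are therefore frequent enough to be seen among $n$ measurements. We have made no attempt to keep $C_\kappa$ small.\\

The ordering is essential here. Let $\Lambda_n'(\hat x,Q)$ be defined like $\Lambda_n(\hat x,Q)$, with $b$ ranging over all of $(0,1]^n$. For Gaussian errors of known variance, a factor of order $\log n$ remains achievable on this larger set (Remark 1).

\begin{proposition}\label{unordered}
Let $Q_0=\mathcal N(0,1/n)$ and $Q_1=\mathcal N(0,1/(16\log n))$. There is an absolute constant $c>0$ such that, for all $n\geq3$ and every estimator $\hat x$,
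$$ \max\{\Lambda_n'(\hat x,Q_0),\Lambda_n'(\hat x,Q_1)\}\geq c\,(n/\log n)^{1/3}. $$
\end{proposition}

\section{Appendix}

We write $f\lesssim g$ if $f\leq Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The constants are absolute unless stated otherwise. For $T>0$, define
$$ W(T)=\sup\{V(t,a):\ t\geq T,\ 4t\leq a\leq1\},\qquad\sup\emptyset=0. $$
We use the following immediate properties without further mention. The functions $r$ and $W$ are non-increasing, and for $t>0$ and $v\geq1$,
$$ \Pp(|\xi|\geq t)\leq r(t),\qquad r(t/v)\leq v^2r(t),\qquad U(vt)\leq v^2U(t). $$

\subsection{Technical lemmas}

\begin{lemma}\label{basic}
For every $Q$, the following holds.
\begin{itemize}
\item[(i)] $V(t,a)\leq4a^2/t^2$ whenever $4t\leq a$, and $\Gamma_n(Q)\leq2\sqrt n$.
\item[(ii)] If $U(T)\geq\lambda(Q)$, then $W(T)\leq\lambda(Q)$. Moreover, $U(T(Q))$ and $W(T(Q))$ are at most $\lambda(Q)$.
\end{itemize}
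\end{lemma}

\noindent\textit{Proof.} If $4t\leq a$, then $q(t,a)\leq\Pp(|\xi|\geq a/2)\leq4r(a)$, which gives the bound on $V$. For $a\leq1$, it follows that $\min\{U(t),V(t,a)\}\leq\min\{nt^2,4/t^2\}\leq2\sqrt n$.

If $U(T)\geq\lambda(Q)$, then $U(t)>\Gamma_n(Q)$ for all $t\geq T$, so $W(T)\leq\Gamma_n(Q)$ by definition of $\Gamma_n(Q)$. For the last claim, either $U(T(Q))=\lambda(Q)$, or $T(Q)=1$ and $W(T(Q))=0$. \hfill$\square$

\begin{lemma}\label{oracle}
Let $\rho_i=\min\{x_i^2,1/(nb_i^2)\}+x_i^2r(b_i)$. Then
$$ \frac1{18}\sum_{i=1}^n\rho_i\leq R_Q(b,x)\leq4\sum_{i=1}^n\rho_i. $$
\end{lemma}

\noindent\textit{Proof.} Drop the index $i$. We compare, for each value of $\xi$, the quantities
$$ F=\min\Big\{x^2,\frac{n^{-1}+\xi^2x^2}{(b+\xi)^2}\Big\},\qquad G=\min\Big\{x^2,\frac1{nb^2}\Big\}+x^2\min\Big\{1,\frac{\xi^2}{b^2}\Big\}. $$
If $|\xi|\leq b/2$, then $F$ lies between $4/9$ and $4$ times $\min\{x^2,(n^{-1}+\xi^2x^2)/b^2\}$, and this minimum lies between $G/2$ and $G$. If $|\xi|>b/2$, then $|b+\xi|\leq3|\xi|$, so $x^2/9\leq F\leq x^2$, while $x^2/4\leq G\leq2x^2$. In both cases $G/18\leq F\leq4G$. Take expectations and sum. \hfill$\square$

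\begin{lemma}\label{upper}
For all $T>0$, $b\in(0,1]^n$ and $\Vert x\Vert\leq1$,
$$ \E\Vert\hat x^T-x\Vert^2\lesssim\big(\log n+U(T)+W(T)\big)R_Q(b,x)+1/n. $$
\end{lemma}

\noindent\textit{Proof.} Fix a coordinate, drop its index, and put $\theta=bx$. The squared error never exceeds $25$, and $\Pp(|\varepsilon|>\tau/2)\leq n^{-2}$. This event thus contributes at most $25/n^2$, and we work on its complement.

If $|y|\leq\tau$, then $\theta^2\leq36(\log n)/n$, and the squared error is $x^2\leq36\rho\log n$. If $|y|>\tau$, then
$$ |\theta|>\tau/2,\qquad \tfrac23|\theta|\leq|y|\leq2|\theta|. $$
In bounding the contribution of this event, we may therefore assume $\theta^2\geq1/n$, so that $\rho=(\theta^2r(b)+1/n)/b^2$. We split the event into three parts.

\textit{(a) The index is discarded.} The squared error is $x^2$, and $\hat b\leq\max(T,b/2)$ because $|y|\leq2b$. If $b\geq2T$, this has probability at most $4r(b)$, and the contribution is at most $4\rho$. If $b<2T$, then, as $|x|\leq1$,
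$$ x^2=U(b)\,x^2\Big(r(b)+\frac1{nb^2}\Big)\leq4U(T)\rho. $$

\textit{(b) The index is kept and $\hat b>b/2$.} Here $|\xi|/\hat b=|1-b/\hat b|\leq\min(1,2|\xi|/b)$. The squared error $(\varepsilon-\xi x)^2/\hat b^2$ is at most $8\varepsilon^2/b^2+8x^2\min(1,\xi^2/b^2)$, which has expectation $8\rho$.

\textit{(c) The index is kept and $\hat b\leq b/2$.} Now $\hat b>u:=\max(T,|\theta|/6)$, and the squared error is at most $9\theta^2/\hat b^2$. If $u>b/8$, it is at most $576x^2$ on an event of probability at most $4r(b)$, so the contribution is $\lesssim\rho$.

If $u\leq b/8$, cover $(u,b/2]$ by the intervals $(ju,(j+1)u]$ with $1\leq j\leq b/(2u)$. The numbers $a_j=b-(j-1)u$ satisfy $4u\leq b/2\leq a_j\leq1$. Hence
$$ \Pp\big(ju<\hat b\leq(j+1)u\big)=q(u,a_j)\leq16\,W(T)\,\frac{u^2r(b)+1/n}{b^2}. $$
Since $\theta^2\leq36u^2$, the contribution is at most
$$ \sum_{j\geq1}\frac{9\theta^2}{j^2u^2}\cdot16\,W(T)\,\frac{u^2r(b)+1/n}{b^2}\lesssim W(T)\rho. $$
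Summing over the coordinates and applying Lemma \ref{oracle} ends the proof. \hfill$\square$\\

The next lemma is the core of the lower bounds. As in \cite{Neu} and \cite{JS}, we shall vary $b_i$ and $x_i$ while keeping their product fixed. A small risk at one parameter then forces a large risk at another, in the spirit of \cite{BL}. Two translates of $Q$ may be mutually singular, so we average over two intervals of parameters instead of comparing two points.

\begin{lemma}\label{lower}
Let $Q_0,Q_1$ be two distributions, and index the associated functions by $0$ and $1$. Let $0<10t\leq a\leq1$, with $U_0(t)\geq32$. Suppose that a measurable function $g$ satisfies, for $j=0,1$ and all $u\in[t/4,1]$,
\begin{equation}\label{hyp}
\E_{Q_j}\Big(g(u+\xi)-\frac t{4u}\Big)^2\leq A\,\frac{t^2r_j(u)+1/n}{u^2}.
\end{equation}
Then $A\gtrsim\min\{U_0(t),V_1(t,a)\}$.
\end{lemma}

\noindent\textit{Proof.} Let $S=\{v\in[t/2,2t]:g(v)<1/18\}$, and let $|S|$ be its Lebesgue measure. For $u\in[t/4,9t/4]$, we have $t/(4u)\geq1/9$, and the right side of \eqref{hyp} with $j=0$ is at most $256A/U_0(t)$. Therefore
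$$ \Pp_{Q_0}(u+\xi\in S)\lesssim A/U_0(t). $$
Integrate this over $u\in[t/4,9t/4]$. This interval contains $S-\xi$ whenever $|\xi|\leq t/4$, and $\Pp_{Q_0}(|\xi|>t/4)\leq16r_0(t)\leq16/U_0(t)\leq1/2$. Fubini's theorem gives $|S|\lesssim tA/U_0(t)$. If $|S|>t/4$, we conclude that $A\gtrsim U_0(t)$.

Suppose now that $|S|\leq t/4$. For $u\in[a-t/2,a]$, we have $t/(4u)\leq1/36$. Fix $\xi$ with $t<a+\xi\leq2t$. As $u$ ranges over $[a-t/2,a]$, the point $u+\xi$ ranges over a subinterval of $[t/2,2t]$ of length $t/2$. At least half of this subinterval lies outside $S$, and there $g(u+\xi)-t/(4u)\geq1/36$. Averaging \eqref{hyp} with $j=1$ over these values of $u$ yields
$$ \frac{q_1(t,a)}{2\cdot36^2}\leq16A\,\frac{t^2r_1(a)+1/n}{a^2}, $$
that is, $A\gtrsim V_1(t,a)$. \hfill$\square$\\

The last lemma is a standard relative deviation bound. We include a proof because the variables are not identically distributed.

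\begin{lemma}\label{emp}
Consider $N\leq n$ independent real random variables, with empirical distribution $\hat Q$ and average distribution $\bar Q=\E\hat Q$. With probability at least $1-n^{-2}$, all intervals $I$ satisfy
$$ \hat Q(I)\lesssim\bar Q(I)+\frac{\log n}N,\qquad\bar Q(I)\lesssim\hat Q(I)+\frac{\log n}N. $$
\end{lemma}

\noindent\textit{Proof.} The quantiles of $\bar Q$ of orders $1/n,\dots,(n-1)/n$, together with the open gaps that they delimit, partition $\mathbb R$ into at most $2n$ cells. Each gap has $\bar Q$-mass at most $1/n$. There are at most $4n^2$ unions of consecutive cells, and every interval lies between two such unions (the smaller one possibly empty) that differ by at most two gaps.

The number $Z$ of variables in a given union satisfies $\E e^Z\leq e^{2\E Z}$ and $\E e^{-Z}\leq e^{-\E Z/2}$. Thus $\E Z/2-z\leq Z\leq2\E Z+z$ with probability at least $1-2e^{-z}$. Take $z=\log(8n^4)$ and apply a union bound. \hfill$\square$

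\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{main}.} \textit{Upper bound.} Lemmas \ref{basic} and \ref{upper} give $\Lambda_n(\hat x^{T(Q)},Q)\lesssim\log n+\Gamma_n(Q)$. Since $r(b_i)\geq r(1)$, Lemma \ref{oracle} gives $R_Q(b,x)\geq r(1)\Vert x\Vert^2/18$. So the zero estimator has factor at most $18/r(1)$.\\

\textit{Lower bound, first term.} Let $\hat x$ be an estimator with finite factor $\Lambda$. Take $b=(1,\dots,1)$, and let $\hat\jmath$ be the first index at which $\hat x$ has its largest coordinate. There is an index $j$ such that $\Pp(\hat\jmath=j)\leq1/n$ when $x=0$.

Now let $x$ have a single non-zero coordinate $x_j=\mu>0$, with $\mu^2=(\log n)/(2n)$. The likelihood ratio with respect to $x=0$ has second moment $e^{n\mu^2}=\sqrt n$. By the Cauchy--Schwarz inequality, $\Pp(\hat\jmath=j)\leq n^{-1/4}<4/5$ under this new parameter. If $\hat\jmath\neq j$, then
$$ \Vert\hat x-x\Vert^2\geq(\mu-\hat x_j)^2+\hat x_{\hat\jmath}^2\geq\mu^2/2. $$
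Lemma \ref{oracle} gives $R_Q(b,x)+1/n\leq5/n+4\mu^2r(1)$, so
\begin{equation}\label{logpart}
\Lambda\gtrsim\frac{\log n}{1+r(1)\log n}\gtrsim\min\{\log n,1/r(1)\}\geq1.
\end{equation}

\textit{Lower bound, second term.} Fix $0<4t\leq a\leq1$. We show that $\Lambda\gtrsim\min\{U(t),V(t,a)\}$. If $U(t)<32$ or $a<10t$, this minimum is at most $400$ by Lemma \ref{basic}, and \eqref{logpart} suffices. Otherwise, consider for $u\in[t/4,1]$ the parameter
\begin{equation}\label{family}
b=(u,t/4,\dots,t/4),\qquad x=\big(t/(4u),0,\dots,0\big).
\end{equation}
It belongs to $\Theta_n$, and by Lemma \ref{oracle},
\begin{equation}\label{orfam}
R_Q(b,x)+\frac1n\leq5\,\frac{t^2r(u)+1/n}{u^2}.
\end{equation}
Project $\hat x_1$ onto $[-1,1]$, which does not increase its error. The observations other than $\hat b_1$ are independent of $\hat b_1$, and their joint distribution does not depend on $u$. Let $g(v)$ be the expectation of $\hat x_1$ over these observations when $\hat b_1$ is set to $v$. By Jensen's inequality and \eqref{orfam}, $g$ satisfies \eqref{hyp} with $Q_0=Q_1=Q$ and $A=5\Lambda$. Lemma \ref{lower} gives the claim, and hence $\Lambda\gtrsim\Gamma_n(Q)$. \hfill$\square$\\

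\noindent\textbf{Proof of Corollary \ref{cor}.} In (i) and (iii), constants may depend on $p$ and on the constants in B1. Let $0<4t\leq a\leq1$ and $\gamma=\min\{U(t),V(t,a)\}$. We have
\begin{equation}\label{qb}
q(t,a)\leq\Pp(|\xi|\geq a/2)\ \text{ if }k=4,\qquad q(t,a)\leq\frac{4t}a\,\Pp(|\xi|\geq a/4)\ \text{ if }k=3.
\end{equation}
The second bound holds because the density beyond $a/2$ is at most its average over $[a/4,a/2]$.\\

(i) We first check that
\begin{equation}\label{rs}
r(t)\asymp\min(1,s^2/t^2)\qquad\text{for all }t>0.
\end{equation}
The upper bound is clear. As $r(t)$ is non-increasing and $t^2r(t)$ is non-decreasing, the lower bound follows once $r(v_0s)\gtrsim1$ for some constant $v_0>0$. For $p=2$, A3 gives this with $v_0=\alpha$. For $p>2$, choose $v_0$ so large that
$$ \E\big(\xi^2\,\mathbf 1\{|\xi|>v_0s\}\big)\leq\frac{pK}{p-2}\,v_0^{2-p}s^2\leq\frac{s^2}2. $$
Then $r(v_0s)\geq1/(2v_0^2)$.

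If $t\leq s$, \eqref{rs} gives $\gamma\leq1/r(t)\lesssim1$. Otherwise, put $u=t/s\geq1$ and $v=a/s\geq1$. The definitions of $U$ and $V$ give
$$ \gamma\lesssim u^2,\qquad\gamma\lesssim q(t,a)\,v^4/u^2,\qquad\gamma\leq n\,q(t,a). $$
For $k=4$, \eqref{qb} gives $q(t,a)\lesssim v^{-p}$, so
$$ \gamma^2\lesssim v^{4-p},\qquad\gamma\lesssim nv^{-p}. $$
Thus $\gamma\lesssim1$ if $p\geq4$, and $\gamma^{4+p}=(\gamma^2)^p\gamma^{4-p}\lesssim n^{4-p}$ if $p<4$. For $k=3$, \eqref{qb} gives $q(t,a)\lesssim uv^{-p-1}$, so
$$ \gamma^3\lesssim u^2(v^{3-p}/u)^2=v^{2(3-p)},\qquad\gamma^2\lesssim(v^{3-p}/u)\,nuv^{-p-1}=nv^{-2(p-1)}. $$
Thus $\gamma\lesssim1$ if $p\geq3$, and $\gamma^{3+p}=(\gamma^3)^{p-1}(\gamma^2)^{3-p}\lesssim n^{3-p}$ if $p<3$. Both claims in (i) now follow from Theorem \ref{main} and \eqref{rs}.\\

(ii) For $k=4$, use Lemma \ref{basic}. For $k=3$, \eqref{qb} gives $q(t,a)\leq64(t/a)r(a)$. Hence $\gamma\leq\min(nt^2,64/t)\lesssim n^{1/3}$. In both cases Theorem \ref{main} concludes.\\

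(iii) By \eqref{logpart}, we may assume that $n$ is large. For $p\geq k$, take $Q_n=\mathcal N(0,1/n)$ and apply (i). In the other cases, take
$$ Q_n=(1-\pi)\,\mathcal N(0,h^2)+\pi H, $$
where $H$ is uniform on $\{-1/2,1/2\}$ if $k=4$, and $H=\mathcal N(0,1)$ if $k=3$. For $t\leq1/4$ and $a=1/2+2t$, we have $4t\leq a\leq1$ and $q(t,a)\gtrsim\pi t^{4-k}$.

For the bound in (i) with $2\leq p<k$, choose
$$ h=n^{-k/(2k+2p)},\qquad t=h^{p/k},\qquad\pi=h^p=t^k. $$
Then $s\asymp h$, $\E|\xi|^p\lesssim s^p$, and the Gaussian component $\mathcal N(0,h^2)$ ensures A3 with constants independent of $n$. Moreover, $t^2h^2=1/n\leq h^2$ and $q(t,a)\gtrsim t^4$. Using $r(v)\leq s^2/v^2$, we find
$$ U(t)\gtrsim t^2/h^2=nt^4,\qquad V(t,a)\gtrsim n\,q(t,a)\gtrsim nt^4. $$
Since $nt^4=n^{(k-p)/(k+p)}$, Theorem \ref{main} gives the result. For $k=3$, this computation only uses $s\asymp h$ and $q(t,a)\gtrsim th^p$. These also hold for the Student distribution of Remark 3.

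For the bound in (ii), choose $h=0$, $t=n^{-1/k}$ and $\pi=t^{k-2}$. Then $r\leq\pi$, $t^2\pi=1/n$ and $q(t,a)\gtrsim t^2$. Both $U(t)$ and $V(t,a)$ are therefore $\gtrsim nt^2=n^{1-2/k}$, as required. \hfill$\square$\\

\noindent\textbf{Proof of Theorem \ref{adapt}.} Constants may now depend on $\kappa$. The loss never exceeds $25n$, so we may assume that $n$ is larger than a constant depending on $\kappa$. Write $\ell=\log n$ and $\lambda=\lambda(Q)$. We have $JL\asymp n$ and $J\asymp n/\ell$, and $\lambda\leq3\sqrt n$ by Lemma \ref{basic}. By Theorem \ref{main}, it suffices to show that the factor of $\hat x^{\hat T}$ is $\lesssim\lambda$. Fix $(b,x)\in\Theta_n$. We write $\hat r,\hat q,\hat U,\hat V,\hat W$ for the functions associated with $\hat Q$.\\

\textit{Step 1: a good event.} Let $w=\min\{v\geq0:\Pp(|\xi|>v)\leq1/16\}$. Then $\Pp(|\xi|\geq w)\geq1/16$, so
\begin{equation}\label{w}
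\min(1,w^2/t^2)\leq16\,r(t)\qquad\text{for all }t>0.
\end{equation}
Let $D_j$ be the difference between the largest and the smallest $b_i$ for $i\in I_j\cup I_j'$. The ordering gives $\sum_jD_j\leq1$.

The probability that $|\xi_i|>w$ for at least half of the indices of a given block is at most $2^L16^{-L/2}\leq n^{-3}$. With probability at least $1-n^{-2}$, this happens in none of the blocks $I_j$. On that event, since $I_j$ precedes $I_j'$,
\begin{equation}\label{shift}
\hat\xi_i=\xi_i-\delta_i,\qquad\delta_i:=M_j-b_i\in[-w,D_j+w],\qquad i\in I_j'.
\end{equation}
Given the errors in $I_1,\dots,I_J$, the $\delta_i$'s are fixed and the residuals are independent. Let $\bar Q$ be their average conditional distribution, and apply Lemma \ref{emp} conditionally. With probability at least $1-2n^{-2}$, both \eqref{shift} and the conclusion of that lemma hold. Steps 2 to 4 take place on this event, and the $\delta_i$'s are treated there as constants.\\

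\textit{Step 2: comparison of $U$ and $\hat U$.} Let $0<t\leq1$ and $\phi(v)=\min(1,v^2/t^2)$. We have $\phi(v+v')\leq2\phi(v)+2\phi(v')$. For any fixed $\delta$, B2 gives $\Pp(|\xi-\delta|\geq|\delta|)\geq\kappa$. Hence $\phi(\delta)\leq\kappa^{-1}\E\phi(\xi-\delta)$, and so $r(t)\lesssim\E\phi(\xi-\delta)$. In the other direction, \eqref{w} and \eqref{shift} give, for $i\in I_j'$,
$$ \E\phi(\xi-\delta_i)\lesssim r(t)+\phi(w)+\phi(D_j)\lesssim r(t)+D_j/t. $$
Averaging over the residuals, we obtain $r(t)\lesssim\int\phi\,d\bar Q\lesssim r(t)+\ell/(nt)$.

Each set $\{\phi>v\}$ with $0<v<1$ is a union of two intervals. Integrating the bounds of Lemma \ref{emp} over $v$ thus gives
\begin{equation}\label{rr}
r(t)+\frac\ell{nt}\asymp\hat r(t)+\frac\ell{nt},\qquad0<t\leq1.
\end{equation}
Since $\ell/(nt)\leq1/(nt^2)+\ell^2/n$ and $\ell^2/n\lesssim n^{-3/4}$, it follows that
\begin{equation}\label{UU}
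\min\{U(t),n^{3/4}\}\asymp\min\{\hat U(t),n^{3/4}\},\qquad0<t\leq1.
\end{equation}
Applying \eqref{rr} at the point $a$ also gives
\begin{equation}\label{den}
t^2r(a)+1/n\asymp t^2\hat r(a)+1/n\qquad\text{if }\ell t^2\leq a\leq1.
\end{equation}

\textit{Step 3: comparison of $V$ and $\hat V$.} We claim that if $0<4t\leq a\leq1$ and $\hat U(t)\geq\ell$, then
\begin{equation}\label{VV}
V(t,a)\lesssim\ell+\hat W(t/2),\qquad\hat V(t,a)\lesssim\ell+W(t/2).
\end{equation}
If $a<16t\sqrt\ell$, this follows from Lemma \ref{basic}(i). Assume $a\geq16t\sqrt\ell$, so that $a\geq16t$ and \eqref{den} applies. By \eqref{UU}, $r(t)\leq1/U(t)\lesssim1/\ell$. For large $n$, \eqref{w} then gives $w\leq t/4$. Let $E=\{t/2,t,2t\}$.

Since $nt^2\geq\hat U(t)\geq1$, the number of $j$ with $D_j>t/4$ is at most $4\sqrt n$, which is at most $J/2$ for large $n$. In the other blocks, $|\delta_i|\leq t/2$, so $t<a+\xi_i\leq2t$ implies $t/2<a+\hat\xi_i\leq4t$. Consequently,
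\begin{align*}
q(t,a)\leq2\,\bar Q\big((t/2-a,4t-a]\big)&\lesssim\sum_{u\in E}\hat q(u,a)+\frac\ell n\\
&\lesssim\big(\hat W(t/2)+\ell\big)\frac{t^2\hat r(a)+1/n}{a^2}.
\end{align*}
With \eqref{den}, this proves the first inequality in \eqref{VV}.

For the second, consider $i\in I_j'$ with $D_j\leq a/2$. By \eqref{shift}, $\delta_i$ is within $t/4$ of some $d\in[0,a/2]$. Then $t<a+\hat\xi_i\leq2t$ implies $t/2<a-d+\xi_i\leq4t$. As $8t\leq a/2\leq a-d\leq1$, the latter event has probability
$$ \sum_{u\in E}q(u,a-d)\lesssim W(t/2)\,\frac{t^2r(a)+1/n}{a^2}. $$
The blocks with $D_j>a/2$ form a proportion at most $2/(aJ)\lesssim\ell/(na^2)$ of all blocks. Averaging over $i$ and using Lemma \ref{emp}, we get
$$ \hat q(t,a)\lesssim\big(W(t/2)+\ell\big)\frac{t^2r(a)+1/n}{a^2}, $$
and \eqref{den} completes the proof of \eqref{VV}.\\

\textit{Step 4: location of $\hat T$.} By \eqref{UU} and $\lambda\leq3\sqrt n$, there is a constant $A\geq1$ such that, for large $n$ and $t\leq1$,
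$$ \hat U(t)\geq A\lambda\quad\Longrightarrow\quad U(t/2)\geq U(t)/4\geq\lambda. $$
For such $t$, Lemma \ref{basic}(ii) gives $W(t/2)\leq\lambda$, and \eqref{VV} gives $\hat V(t,a)\lesssim\lambda$ for all $a\in[4t,1]$. Hence $\Gamma_n(\hat Q)\lesssim\lambda$, and so $\lambda(\hat Q)\lesssim\lambda$.

Put $T_0=T(\hat Q)$. By Lemma \ref{basic}(ii), $\hat U(T_0)$ and $\hat W(T_0)$ are $\lesssim\lambda$. For large $n$, \eqref{UU} and $\lambda\leq3\sqrt n$ give $U(\hat T)\leq4U(T_0)\lesssim\lambda$. If $T_0=1$, then $W(\hat T)=0$. Otherwise, every $t\geq\hat T$ satisfies $\hat U(t)\geq\lambda(\hat Q)\geq\ell$, and \eqref{VV} gives $W(\hat T)\lesssim\ell+\hat W(T_0)\lesssim\lambda$.\\

\textit{Step 5: conclusion.} For a suitable constant $C$, we have shown that with probability at least $1-2n^{-2}$, $\hat T$ belongs to the deterministic interval
$$ \mathcal T=\{T>0:\ U(T)\leq C\lambda,\ W(T)\leq C\lambda\}. $$
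If $T_1\leq T\leq T_2$, each coordinate of $\hat x^T$ equals the corresponding coordinate of $\hat x^{T_1}$ or of $\hat x^{T_2}$. For $T_1\leq T_2$ in $\mathcal T$, Lemma \ref{upper} therefore gives
\begin{align*}
\E\sup_{T_1\leq T\leq T_2}\Vert\hat x^T-x\Vert^2&\leq\E\Vert\hat x^{T_1}-x\Vert^2+\E\Vert\hat x^{T_2}-x\Vert^2\\
&\lesssim\lambda\,\big(R_Q(b,x)+1/n\big).
\end{align*}
By monotone convergence, the same bound holds for the supremum over $\mathcal T$. The event $\hat T\notin\mathcal T$ adds at most $50/n$ to the risk. \hfill$\square$\\

\noindent\textbf{Proof of Proposition \ref{unordered}.} Let $\Lambda$ be the larger of the two factors. By \eqref{logpart}, we may assume that $n$ is large. Write $s_0^2=1/n$ and $s_1^2=1/(16\log n)$, and take $a=s_1$ and $t=(s_1/n)^{1/3}$. Then $10t\leq a\leq1$ and $q_1(t,a)\gtrsim t/s_1$, so that
$$ U_0(t)\geq nt^2/2\geq32,\qquad V_1(t,a)\gtrsim s_1/t=nt^2\asymp(n/\log n)^{1/3}. $$
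For $u\in[t/4,1]$, take $b_1=u$ and $x$ as in \eqref{family}. The bound \eqref{orfam} holds for both distributions, whatever the values of $b_2,\dots,b_n$ in $(0,1]$.

Under $Q_1$, set $b_2=\dots=b_n=1/2$. Under $Q_0$, draw them independently from $\mathcal N(1/2,s_1^2-s_0^2)$. The observations other than $\hat b_1$ then have the same joint distribution in both cases, for every $u$, and are independent of $\hat b_1$. The construction in the proof of Theorem \ref{main} thus produces a single function $g$.

Under $Q_0$, the probability that some $b_i$ falls outside $(0,1]$ is at most $ne^{-1/(8s_1^2)}=1/n$. On that event, the squared error of the projected estimator $\hat x_1$ is at most $4$. Hence $g$ satisfies \eqref{hyp} for $j=0,1$ with $A=5\Lambda+4$, and Lemma \ref{lower} gives the result. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{BL} L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \textit{Ann. Statist.}, 24:2524--2535, 1996.
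\bibitem{CH} L. Cavalier and N.~W. Hengartner. Adaptive estimation for inverse problems with noisy operators. \textit{Inverse Problems}, 21:1345--1361, 2005.
\bibitem{DHPV} S. Delattre, M. Hoffmann, D. Picard and T. Vareschi. Blockwise SVD with error in the operator and application to blind deconvolution. arXiv:1204.2964, 2012.
\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \textit{Biometrika}, 81:425--455, 1994.
\bibitem{EK} S. Efromovich and V. Koltchinskii. On inverse problems with unknown operators. \textit{IEEE Trans. Inform. Theory}, 47:2876--2894, 2001.
\bibitem{HJP} B. Harrach, T. Jahn and R. Potthast. Regularising linear inverse problems under unknown non-Gaussian white noise allowing repeated measurements. arXiv:2010.04519, 2020.
\bibitem{HR} M. Hoffmann and M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. \textit{Ann. Statist.}, 36:310--336, 2008.
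\bibitem{Jahn} T. Jahn. Noise level free regularisation of general linear inverse problems under unconstrained white noise. arXiv:2207.05997, 2022.
\bibitem{JS} J. Johannes and M. Schwarz. Adaptive Gaussian inverse regression with partially unknown operator. arXiv:1204.1226, 2012.
\bibitem{Neu} M.~H. Neumann. On the effect of estimating the error density in nonparametric deconvolution. \textit{J. Nonparametr. Statist.}, 7:307--330, 1997.
\bibitem{Roc} P. Rochet. A threshold regularization method for inverse problems. arXiv:1105.0490, 2011. Journal version: Adaptive hard-thresholding for linear inverse problems, \textit{ESAIM Probab. Stat.}, 17:485--499, 2013. Numbering refers to the arXiv version.
\end{thebibliography}

\end{document}
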